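# Kernel Discriminant Analysis With Case-Specific Bandwidth Matrices: Universal Consistency and Adaptive Rates for Smooth Class Boundaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ghosh proposed choosing the bandwidth in kernel discriminant analysis separately for each unlabeled observation, and he established Bayes risk consistency for continuous class densities. We first show that, under the same tuning conditions, his two-class rule and its pairwise extension are strongly consistent for every distribution. We then let each observation select a full bandwidth matrix, using the uniform kernel and tests on the halves of its window. This rule is also strongly consistent for every distribution. Now consider two classes in dimension $d\ge2$. Suppose that the Bayes boundary has smoothness $1<\beta\le2$, that the posterior difference grows like the $\gamma$th power of the distance from it, and that the marginal distribution obeys a lower mass bound, with a density of limited local variation near the boundary. Without knowing $\beta$ or $\gamma$, the new rule then agrees with the Bayes rule, with high probability, at all points of the support farther than $C(\log n/n)^{1/\xi}$ from the boundary, where $\xi=2\gamma+1+(d-1)/\beta$. This order is minimax, logarithm included, and the excess error rate is minimax up to a logarithmic factor. In the worst case over this model, every rule that uses only the labels and the distances to the query point is slower by a power of $n$.**

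***Index Terms*—Bandwidth matrix, Bayes risk, elliptic kernel, minimax rate, misclassification rate, nearest neighbor, universal consistency.**

## I. Introduction

Kernel discriminant analysis (KDA) [10] estimates each class density by a kernel method and assigns an observation to the class with the largest prior-weighted estimate. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has distribution $\mu$. We mainly consider two classes, coded as $Y=\pm1$, both with positive probability. With a kernel $K$, a bandwidth $h$ and sample proportions as priors, KDA classifies $x$ by the sign of $\sum_iY_iK\{(X_i-x)/h\}$.

The Bayes rule uses the sign of the regression function $g(x)=\mathbb E(Y\mid X=x)$. Given the training sample, the misclassification rate of a classifier $\delta$ exceeds the Bayes risk by

$$\mathcal E(\delta)=\int|g(x)|\,\mathbf 1\{\delta(x)\ne\operatorname{sgn}g(x)\}\,\mu(dx).$$

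We call $\delta$ *strongly consistent* if $\mathcal E(\delta)\to0$ almost surely (a.s.).

The choice of a common bandwidth for classification is studied in [8] and [9]. Ghosh [7] instead chose $h$ separately for each $x$, by maximizing the significance of the difference between the two kernel estimates. His Theorem 1 gives Bayes risk consistency for continuous class densities, with no rate. He also reported good results with elliptic kernels related to the metric of [11], but gave no theorem for them.

Later work on case-specific smoothing has concentrated on nearest neighbor rules. Balsubramani *et al.* [1] enlarge a ball around $x$ until its labels show a significant majority, and they prove universal strong consistency and pointwise bounds. Cai and Wei [3] and Reeve *et al.* [16] obtain adaptive rates for Hölder regression functions with related stopping rules. Zhao and Lai [23] adapt the number of neighbors to the local density. All of these methods use spherical neighborhoods.

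In this paper, we strengthen the theorem of [7] in two steps. First, we remove its assumptions on the distribution and obtain almost sure convergence for the same rule (Theorem 1). Second, we give a case-specific choice of the whole bandwidth matrix that remains strongly consistent for all distributions (Theorem 2). Under the boundary, margin and density conditions of Section IV, it locates the class boundary at the minimax rate, adaptively (Theorems 3 and 4). On that model, we also prove that its rate is beyond the reach of the rules of [1], [3], [7] and [23], and of any other rule based on labels and distances to $x$ alone.

## II. Case-Specific Choice of $h$

We first recall the rule of [7], for a fixed Euclidean metric. Let $w_i=\exp(-\|X_i-x\|^2/2h^2)$. Let $n_s$ be the size of class $s$ and $\bar w_s$ its average weight. The standardized difference of the kernel estimates is $\alpha_h(x)=|T_h|/\sqrt{V_h}$, where

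$$T_h=\sum_iY_iw_i,\qquad V_h=\sum_{s=\pm1}\frac{n_s}{n_s-1}\sum_{i:Y_i=s}(w_i-\bar w_s)^2 .$$

Let $3h_L$ and $3h_U$ be the distances from $x$ to its first and $k$th nearest neighbors. The classifier $\delta^*$ takes the sign of $T_h$ at a maximizer of $\alpha_h(x)$ over $[h_L,h_U]$. If $h=0$, which can happen at an atom of $\mu$, we use the limiting weights $w_i=\mathbf 1\{X_i=x\}$. Ties and undefined cases may be settled in any measurable way.

The smallest bandwidths in this interval involve only a few observations, and they often give the wrong sign. However, at almost every $x$ with $g(x)\neq0$, a wrong sign can reach only a small multiple of $\sqrt k$ on the scale of $\alpha_h$, while the correct sign reaches a fixed multiple of $\sqrt k$ at $h_U$. This comparison needs neither densities nor continuity. It leads to the following theorem, whose proof, like the others, is in the Appendix.

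*Theorem 1:* Let $k\to\infty$ and $k/n\to0$. Then $\delta^*$ is strongly consistent for every distribution of $(X,Y)$. This remains true if the search is restricted to a finite subset of $[h_L,h_U]$ that contains $h_U$.

## III. Case-Specific Choice of the Bandwidth Matrix

### A. Two Populations

Near the class boundary, a long thin window can hold many more observations from the side of $x$ than a ball can. But a window may also reach across the boundary and pick up a stronger signal from the other class, so its overall significance is not a safe guide. We use the symmetry of the window instead. Every hyperplane through its center cuts its volume in two. If a half-ball at $x$ lies in the correct class region, then so does one half of every window inside that ball. We therefore ask the halves to agree.

For a positive definite matrix $H$, let $\rho(H)$ be the square root of its largest eigenvalue. The *window* of the uniform kernel with bandwidth matrix $H$ is

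$$E_H(x)=\{y:(y-x)'H^{-1}(y-x)\le1\}.$$

Its *parts* are the sets $\{y\in E_H(x):u'(y-x)\ge0\}$, $u\in\mathbb R^d$. These are its closed halves and, for $u=0$, the window itself. For a set $A$, put

$$N(A)=\sum_i\mathbf 1_A(X_i),\qquad S(A)=\sum_iY_i\mathbf 1_A(X_i),\qquad Z(A)=\frac{S(A)}{\sqrt{N(A)}},$$

with $0/0=0$. Thus $Z$ is a signed analog of $\alpha_h$.

Fix $\varepsilon\in(0,1/10]$, and let $\lambda=12(d+3)\sqrt{\log(2n+1)}$. A window $E$ *supports* the label $s$ if $N(E)\ge\lambda^2/\varepsilon$ and

$$sZ(A)>\lambda\quad\text{for every part $A$ of $E$ with }N(A)\ge\varepsilon N(E).$$

Nearly empty parts are exempt because $x$ may lie at the edge of the support of $\mu$. Define

$$h_s(x)=\inf\{\rho(H):E_H(x)\text{ supports }s\},\qquad\inf\emptyset=\infty .$$

The proposed classifier is $\hat\delta(x)=s$ if $h_s(x)<h_{-s}(x)$. If the two values are equal, it takes the majority label in the closed ball $B(x,h_1(x))$, with a tied vote going to $+1$. No number of neighbors has to be chosen.

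Stopping at the first significant neighborhood is the idea of [1] and [3]. Polzehl and Spokoiny [15] select oriented windows by tests on subwindows, for piecewise constant images on a planar grid. Taking the least favorable half-space recalls Tukey's depth [22]. Our rule combines these ideas in a form that allows the following distribution-free statement.

*Theorem 2:* The following hold for every distribution of $(X,Y)$.

(a) With probability at least $1-n^{-2}$, simultaneously for all $x$, $s$, $r>0$ and $\theta>0$, we have $\hat\delta(x)=s$ whenever both conditions below hold.

1. Some window $E=E_H(x)$ with $\rho(H)<r$ satisfies $n\theta^2\mu(E)\ge16\lambda^2/\varepsilon$, and $\int_Asg\,d\mu\ge\theta\mu(A)$ for each of its parts with $\mu(A)\ge\varepsilon\mu(E)/2$.
2. Every window $E=E_H(x)$ with $\rho(H)<r$ has a part $A$ with $\mu(A)\ge4\varepsilon\mu(E)$ and $\int_Asg\,d\mu\ge0$.

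(b) The classifier $\hat\delta$ is strongly consistent.

For example, both conditions hold if $sg\ge\theta$ on $B(x,r)$ and $n\theta^2\mu(B(x,r/2))\ge16\lambda^2/\varepsilon$. This is a guarantee of the usual spherical type. The gain is that the conditions can also hold when the class boundary passes through $B(x,r)$, very close to $x$.

### B. More Than Two Populations

For $J>2$ classes, we use the pairwise method of [7]. Each pair of classes is compared using its own subsample, with $k$ or $\lambda$ computed from the size of that subsample, and the class with the most wins is chosen.

*Corollary 1:* The pairwise versions of $\delta^*$, under the conditions of Theorem 1, and of $\hat\delta$ are strongly consistent for every $J$-class distribution.

## IV. More on Case-Specific Smoothing

We now measure the gain from elliptic windows for two classes. Let $d\ge2$, $1<\beta\le2$ and $\gamma\ge0$, and fix positive constants $L,r_0,c_0,c_1,f_0$. Let $\mathcal X$ be the support of $\mu$. We assume that $\mathbb R^d$ is partitioned into a nonempty closed set $\Gamma$, the class boundary, and two open sets $G_1$ and $G_{-1}$. Write $t(x)$ for the distance from $x$ to $\Gamma$. The model $\mathcal P(\beta,\gamma)$ consists of the distributions for which such a partition satisfies three conditions.

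**(C1) Boundary.** Each $b\in\Gamma$ has a unit vector $u$ such that, for $s=\pm1$, every $y\in B(b,r_0)$ with $su'(y-b)>L\|y-b\|^\beta$ lies in $G_s$.

**(C2) Margin.** On $\mathcal X\cap G_s$, we have $sg\ge c_0\min(t,r_0)^\gamma$. Also, $\int_{\{t\le\tau\}}|g|\,d\mu\le c_1\tau^{1+\gamma}$ for all $\tau>0$.

**(C3) Density.** We have $\mu(B(x,r))\ge f_0r^d$ for $x\in\mathcal X$ and $r\le r_0$. On each ball $B(b,r_0)$ with $b\in\Gamma$, the measure $\mu$ has a density $f$ with $\inf f\ge f_0$ and $\sup f\le(8\varepsilon)^{-1}\inf f$.

The class regions may have several components, and $\Gamma$ need not be a graph. No continuity of $g$ or $f$ is assumed. If $\Gamma$ is compact and $f$ is continuous and positive near it, the last inequality in (C3) holds for small $r_0$, whatever $\varepsilon$ is.

Along with $\mathcal E$, we use a Hausdorff-type loss, the width of the zone in which errors occur:

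$$W(\delta)=\sup\{t(x):x\in\mathcal X\cap G_s,\ \delta(x)\ne s,\ s=\pm1\},\qquad\sup\emptyset=0 .$$

At distance $t$ from the boundary, a window of thickness of order $t$ can extend a distance of order $t^{1/\beta}$ along it. The squared signal times the mass of this window is at least of order $t^\xi$, where

$$\xi=2\gamma+1+(d-1)/\beta .$$

For a ball of radius of order $t$, the corresponding exponent is $2\gamma+d$, which is larger.

*Theorem 3:* There are constants $C$ and $n_0$, depending only on $d$, $\varepsilon$ and the constants of the model, such that for $n\ge n_0$ and every distribution in $\mathcal P(\beta,\gamma)$, with probability at least $1-n^{-2}$,

$$W(\hat\delta)\le C\Big(\frac{\log n}{n}\Big)^{1/\xi},\qquad\mathcal E(\hat\delta)\le C\Big(\frac{\log n}{n}\Big)^{(1+\gamma)/\xi}.$$

The second bound also holds for $\mathbb E\,\mathcal E(\hat\delta)$.

Call a classifier *radial* if its decision at $x$ is a function of $x$ and the pairs $(\|X_i-x\|,Y_i)$, $i=1,\dots,n$. This covers $\delta^*$, all weighted nearest neighbor rules with preassigned weights, and the adaptive rules of [1], [3] and [23]. It does not cover rules that learn a metric or are tuned by global cross validation.

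*Theorem 4:* Let $L\ge2$ and $r_0\le1$. Let $c_0$ and $f_0$ be small enough and $c_1$ large enough, depending on $d$ and $\gamma$. There is $c>0$ such that the following hold for all large $n$, with suprema over $\mathcal P(\beta,\gamma)$.

(a) Every classifier $\delta$ satisfies

$$\sup\mathbb P\{W(\delta)\ge c(\log n/n)^{1/\xi}\}\ge\tfrac12,\qquad\sup\mathbb E\,\mathcal E(\delta)\ge c\,n^{-(1+\gamma)/\xi}.$$

(b) Every radial classifier $\delta$ satisfies

$$\sup\mathbb P\{W(\delta)\ge c\,n^{-1/(2\gamma+d)}\}\ge c,\qquad\sup\mathbb E\,\mathcal E(\delta)\ge c\,n^{-(1+\gamma)/(2\gamma+d)} .$$

In (b), it is enough to consider, for each $n$, two distributions whose class boundaries are spheres.

For $\beta=2$ and $\gamma=0$, for instance, $\hat\delta$ has excess error $O\{(\log n/n)^{2/(d+1)}\}$, while no radial rule improves on $n^{-1/d}$.

The exponent for the excess error is classical in boundary estimation, where it is attained by empirical risk minimization and its penalized versions [14], [21]. We do not improve that exponent. For Hausdorff loss, Tsybakov [19] treated star-shaped density level sets with known parameters. Singh *et al.* [18] allowed general shapes and adapted to the margin, with the Lipschitz exponent $2\gamma+d$ and up to a slowly diverging factor. They left smoother boundaries and regression level sets for future work. Theorems 3 and 4(a) address both for $\beta\le2$, with adaptation to $\beta$ and $\gamma$ and with no diverging factor. Adaptive results for boundaries that are graphs, in active learning, are given in [12]. Limitations of isotropic methods have been shown in image denoising [13] and in regression discontinuity designs [4]. Theorem 4(b) is a result of this kind for classification.

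### A. Computational Issues

For fixed labels, the statement that a window supports $s$ is a semialgebraic condition on $x$, $H$ and the $X_i$. Hence $\hat\delta$ is measurable. The proofs of Theorems 2(b) and 3 use only balls and ellipsoids with one short axis and $d-1$ equal long axes, so the search can be limited to these shapes. Even so, it is expensive, and the constant in $\lambda$ is conservative. We make no claim about numerical performance.

## V. Concluding Remarks

Case-specific smoothing by significance is strongly consistent without assumptions on the distribution. When the shape of the kernel is chosen as well, it also adapts to the smoothness of the class boundary, at a rate that radial rules cannot attain on the model (C1)–(C3).

Some limitations remain. Our rates cover $\beta\le2$, and the upper and lower bounds on the excess error differ by a logarithmic factor. We have not treated the combined multiclass method of [7]. Finally, $\hat\delta$ is not claimed to be better for every distribution. The pointwise bound of [1] permits sign changes inside a ball that Theorem 2(a) may exclude. When the class densities themselves are twice differentiable and regular, radial rules can attain $n^{-4/(d+4)}$ [17], which is smaller than our bound for $\beta=2$ and $\gamma=1$.

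## Appendix

Write $N_s(A)$ for the number of observations of class $s$ in $A$, and $P_s(A)=\mathbb P(X\in A,Y=s)$. The letters $c$ and $C$ denote positive constants that may change from line to line. We use three standard facts.

**(F1)** [6, Sec. 1.7] For any $\mu$, almost every $x$ is a *Lebesgue point*. That is, $x\in\mathcal X$ and $\mu(B(x,r))^{-1}\int_{B(x,r)}|g-g(x)|\,d\mu\to0$ as $r\downarrow0$.

**(F2)** [2, Th. 5.1] Let $P_n$ be the empirical measure of $P$, and let a class of sets have shatter coefficient at most $\mathcal S$ on $2n$ points. Put $\kappa=2\{\log(4\mathcal S/\eta)\}^{1/2}$. Each of the inequalities $P-P_n\le\kappa\sqrt{P/n}$ and $P_n-P\le\kappa\sqrt{P_n/n}$ holds over the whole class with probability at least $1-\eta$.

**(F3)** [20, Lemma 2.6] The two error probabilities of any test between distributions with Kullback–Leibler (KL) divergence $D$ add up to at least $e^{-D}/2$.

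### A. Proof of Theorem 1

Define

$$D_n(x)=\sup_{r\ge0}\frac{\sum_s|N_s(B(x,r))-nP_s(B(x,r))|}{k+n\mu(B(x,r))}.$$

The next lemma adapts the cone and bounded difference argument for nearest neighbor rules in [5, Ch. 11].

*Lemma 1:* If $k\to\infty$, then $\int D_n\,d\mu\to0$ a.s.

*Proof:* Fix $x$ and an integer $l\ge0$, and consider the radii for which the denominator lies in $[2^lk,2^{l+1}k)$. These balls are nested, and their union has mass at most $2^{l+1}k/n$. After symmetrization, the sums over these balls are partial sums of a simple random walk, given the data. Doob's inequality therefore bounds the expected supremum of $|N_s-nP_s|$ by $4(2^{l+1}k)^{1/2}$. Summing over $s$ and $l$ gives $\mathbb ED_n(x)\le40/\sqrt k$.

Next, put $U_y(x)=\mu(B(x,\|x-y\|))$. Cover $\mathbb R^d$ by $C_d$ cones with apex $y$ and angular diameter at most $\pi/3$. If $x$ lies in one of these cones, then $B(x,\|x-y\|)$ contains all points of that cone that are at most as far from $y$ as $x$ is. It follows that $\mu\{x:U_y(x)\le a\}\le C_da$ for all $a>0$. Splitting dyadically, we get

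$$\int\frac{\mu(dx)}{k+nU_y(x)}\le\frac{C\log n}{n}\qquad(n\ge2).$$

Replacing an observation at $y$ by one at $y'$ changes $D_n(x)$ by at most $\{k+nU_y(x)\}^{-1}+\{k+nU_{y'}(x)\}^{-1}$. By McDiarmid's inequality [5, Th. 9.2], $\int D_n\,d\mu$ exceeds its mean by $\eta$ with probability at most $\exp(-c\eta^2n/\log^2n)$. The Borel–Cantelli lemma completes the proof. ∎

If $x$ is an atom of $\mu$, then a.s. $h_U=0$ for large $n$, and $\delta^*(x)$ is the majority label at $x$. By the strong law, this is eventually correct when $g(x)\ne0$. So the countably many atoms contribute $o(1)$ to $\mathcal E(\delta^*)$ a.s.

Now let $x$ be a Lebesgue point that is neither an atom nor a sample point. By symmetry, suppose $g(x)>0$. Let $\pi$ be the smaller prior probability, and put

$$a=g(x)/3,\qquad\eta(x)=\eta=\min(\pi/64,\ a^3/15000).$$

We show that there is a nonrandom $n_0(x)$ such that $\delta^*(x)=1$ whenever $n\ge n_0(x)$ and $D_n(x)\le\eta$.

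Choose $r_1>0$ such that $\mu(B(x,r_1))\le\pi/32$ and the average of $g$ over $B(x,r)$ is at least $2a$ for all $r\le r_1$. Let $p=\mu(B(x,r_1/2))>0$. Abbreviate $N(r)=N(B(x,r))$, $S(r)=S(B(x,r))$ and $m(r)=n\mu(B(x,r))$. If $D_n(x)\le\eta$, then

$$S(r)-aN(r)\ge am(r)-2\eta\{k+m(r)\}\ge-2\eta k\qquad(r\le r_1).\tag{1}$$

For large $n$, the same assumption gives

$$n_s\ge n\pi/2,\qquad N(r_1)\le n\pi/16,\qquad N(r_1/2)\ge np/2 .$$

It also gives $N(r)\ge k$ for any fixed $r>0$ and large $n$, since $k/n\to0$. Thus $h_U$ is as small as we please, and so is $\tau=\exp(-r_1^2/2h^2)$, uniformly in $0<h\le h_U$.

*The numerator.* Let $\nu_h$ be the probability measure on $[0,\infty)$ with $\nu_h[r,\infty)=e^{-r^2/2h^2}$. Put $M_h=\sum_iw_i$ and $Q_h=\sum_iw_i^2$. Then $T_h=\int S\,d\nu_h$ and $M_h=\int N\,d\nu_h$.

For large $n$, (1) shows that $S-aN/2\ge anp/8$ on $[r_1/2,r_1]$. Beyond $r_1$, this difference is at least $-2n$. Hence

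$$\int_{[r_1/2,\infty)}(S-aN/2)\,d\nu_h\ge n\{(ap/8)(\tau^{1/4}-\tau)-2\tau\}\ge0 .\tag{2}$$

Combining (1) and (2),

$$T_h\ge aM_h/2-2\eta k .\tag{3}$$

Let $\ell=2\eta k/a$. For $r\le r_1$, (1) gives $S(r)\ge0$ if $N(r)\ge\ell$, and we always have $S(r)\ge-N(r)$. The observations lying in some ball with $N(r)<\ell$ form a set $I$ of size less than $\ell$. By (2) and the Cauchy–Schwarz inequality,

$$T_h\ge-\sum_{i\in I}w_i\ge-\sqrt{\ell Q_h}.\tag{4}$$

*The denominator.* Clearly $Q_h-2M_h^2/(n\pi)\le V_h\le2Q_h$. Splitting the sample at distance $r_1$ gives $M_h^2\le2N(r_1)Q_h+2n^2\tau^2$, and we also have $Q_h\ge(np/2)\tau^{1/2}$. Therefore, for large $n$,

$$\frac{2M_h^2}{n\pi}\le\Big(\frac14+\frac{8\tau^{3/2}}{p\pi}\Big)Q_h\le\frac{Q_h}2,\qquad\text{and so}\qquad V_h\ge\frac{Q_h}{2} .$$

*Comparison.* At $h=h_U$, at least $k$ weights are at least $e^{-9/2}>1/100$. By (3), $T_h\ge aM_h/4$. Since $Q_h\le M_h$, we obtain $\alpha_{h_U}(x)\ge a\sqrt k/60$. On the other hand, if $T_h\le0$, then (4) gives

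$$\alpha_h(x)\le\sqrt{4\eta k/a}<a\sqrt k/60 .$$

Every maximizer therefore has $T_h>0$, as claimed.

The radius $r_1$ and the integer $n_0(x)$ can be chosen measurably. The contribution of the nonatoms to $\mathcal E(\delta^*)$ is at most

$$\mu\{x:g(x)\ne0,\ n<n_0(x)\}+\mu\{x:g(x)\ne0,\ D_n(x)>\eta(x)\}.$$

The first term tends to zero. The second tends to zero a.s. by Lemma 1. ∎

### B. Proofs of Theorem 2 and Corollary 1

Put $z(A)=\mu(A)^{-1/2}\int_Ag\,d\mu$, with $z(A)=0$ if $\mu(A)=0$.

*Lemma 2:* There is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which every part $A$ of every window, with any center, satisfies

$$\big|\sqrt{N(A)}-\sqrt{n\mu(A)}\big|\le\lambda/4,\qquad|Z(A)-\sqrt n\,z(A)|\le\lambda/2 .$$

*Proof:* A part is defined by one quadratic and one affine inequality. By [5, Ch. 13], the sets $A\times\{s\}$ have shatter coefficient at most $2(2n+1)^v$ on $2n$ points, where $v=\binom{d+2}2+d+1$. Apply (F2) with $\eta=n^{-2}/2$. Since $16n^2\le(2n+1)^4$ and $v+4\le(d+3)^2$, we have $\kappa\le\lambda/6$. The inequality $\sqrt a-\sqrt b\le(a-b)/\sqrt a$ for $a>b\geq0$ then gives

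$$\big|\sqrt{N_s(A)}-\sqrt{nP_s(A)}\big|\le\lambda/6\quad\text{for all $A$ and $s$}.$$

So the vectors $(\sqrt{N_1(A)},\sqrt{N_{-1}(A)})$ and $(\sqrt{nP_1(A)},\sqrt{nP_{-1}(A)})$ are within $\lambda/4$ of each other. Comparing their norms proves the first bound. The map $(a,b)\mapsto(a^2-b^2)/\sqrt{a^2+b^2}$ equals $R\cos2\vartheta$ in polar coordinates, so it is 2-Lipschitz. It sends the two vectors to $Z(A)$ and $\sqrt n\,z(A)$, which proves the second bound. ∎

*Lemma 3:* On $\Omega_n$, the following hold for every window $E$.

(i) If $E$ satisfies the inequalities in condition 1 of Theorem 2(a), then it supports $s$.

(ii) If $E$ has a part $A$ with $\mu(A)\ge4\varepsilon\mu(E)$ and $s\sqrt n\,z(A)\ge-\lambda/2$, then it does not support $-s$.

*Proof:* (i) Necessarily $\theta\le1$, so $\lambda/4\le\sqrt{\varepsilon n\mu(E)}/16$. Hence $\sqrt{N(E)}\ge\frac{15}{16}\sqrt{n\mu(E)}\ge\lambda/\sqrt\varepsilon$. If a part has $N(A)\ge\varepsilon N(E)$, then

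$$\sqrt{n\mu(A)}\ge\sqrt{\varepsilon N(E)}-\lambda/4\ge\tfrac78\sqrt{\varepsilon n\mu(E)}.$$

Thus $\mu(A)\ge\varepsilon\mu(E)/2$, and $sZ(A)\ge\theta\sqrt{n\mu(A)}-\lambda/2\ge3\lambda$.

(ii) We may assume $N(E)\ge\lambda^2/\varepsilon$. Then $\lambda/4\le\sqrt{\varepsilon N(E)}/4$ and $\sqrt{n\mu(E)}\ge\frac34\sqrt{N(E)}$. Therefore

$$\sqrt{N(A)}\ge2\sqrt{\varepsilon n\mu(E)}-\lambda/4\ge\sqrt{\varepsilon N(E)}.$$

So $A$ is among the parts that are tested, but $-sZ(A)\le\lambda$. ∎

*Proof of Theorem 2:* Under the conditions of part (a), Lemma 3 gives $h_s(x)<r\le h_{-s}(x)$ on $\Omega_n$. This proves (a).

For (b), note that a.s. $\Omega_n$ occurs for all large $n$. By dominated convergence, it suffices to fix a Lebesgue point $x$ with $s=\operatorname{sgn}g(x)\ne0$ and show that $\hat\delta(x)=s$ on $\Omega_n$ for all large $n$.

Let $\theta=|g(x)|/2$ and $m_n=16\lambda^2/(\varepsilon\theta^2)$. Let $\omega(r)$ be the supremum of the averages in (F1) over radii at most $r$. If $\omega(r)\le\varepsilon\theta/2$, then $sg$ has average at least $\theta$ on every subset of $B(x,r)$ with relative measure at least $\varepsilon/2$. By Lemma 3(i), such a ball supports $s$ as soon as $n\mu(B(x,r))\ge m_n$.

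Next, write $(sg)^-$ for the negative part of $sg$. If $sz(E)<0$, then $z(E)^2\le\int_E(sg)^-d\mu$, because $|g|\le1$. By Lemma 3(ii) with $A=E$, a window cannot support $-s$ if

$$n\int_E(sg)^-\,d\mu\le\lambda^2/4.\tag{5}$$

Suppose $x$ is an atom. For large $n$, all sufficiently small balls support $s$, so $h_s(x)=0$. All sufficiently small windows satisfy (5), so $h_{-s}(x)>0$. Hence $\hat\delta(x)=s$.

Otherwise, let $r_n$ be the smallest radius with $n\mu(B(x,r_n))\ge m_n$. Then $r_n>0$ and $r_n\to0$. For large $n$, the ball $B(x,r_n)$ supports $s$. A window with $\rho(H)<r_n$ lies in a ball centered at $x$ of mass less than $m_n/n$, and $(sg)^-\le|g-g(x)|$. So the left side of (5) is at most $\omega(r_n)m_n=o(\lambda^2)$. Thus $h_s(x)\le r_n\le h_{-s}(x)$ for large $n$. If both values equal $r_n$, the rule takes the majority in $B(x,r_n)$, which is $s$. ∎

*Proof of Corollary 1:* Discard classes of probability zero, and let $p_j(x)$ be the posterior probabilities. The observations from classes $i$ and $j$ form an independent sample, of size tending to infinity, from the corresponding conditional distribution. By Theorem 1 or 2, the integral of $|p_i-p_j|$ over the set where this pair is decided wrongly tends to zero a.s. Hence so does the measure of the set where some pair with $p_i\ne p_j$ is decided wrongly.

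Take $x$ outside that set, and suppose that $m$ classes share the largest posterior probability at $x$. Each of them wins at least $J-m$ comparisons, while any other class wins at most $J-m-1$. So the vote returns a Bayes class. ∎

### C. Proof of Theorem 3

We verify the conditions of Theorem 2(a) at $x\in\mathcal X\cap G_s$. Put $t=t(x)$ and $r=\frac12(t/8L)^{1/\beta}$. Since $\beta>1$, there is a constant $t_0\in(0,r_0)$ such that $t\le r\le r_0/2$ whenever $t\le t_0$.

Suppose first that $t>t_0$. Then $B(x,t_0)\subset G_s$, so condition 2 holds with radius $t_0$ and $A=E$. For large $n$, condition 1 holds with $E=B(x,t_0/2)$ and $\theta=c_0(t_0/2)^\gamma$, by (C2) and (C3).

Now suppose that $t\le t_0$. Let $b\in\Gamma$ be nearest to $x$, let $u$ be as in (C1), and put $\nu=(x-b)/t$. We claim that $\nu=su$. If not, $w=\nu-su$ satisfies $w'\nu>0$ and $su'w<0$. For small $\eta>0$, the point $b+\eta w$ lies in the open ball of radius $t$ about $x$, which is contained in $G_s$. By (C1), it also lies in $G_{-s}$. This is a contradiction.

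For $y\in B(x,r)$, we have $\|y-b\|\le2r\le r_0$ and $L\|y-b\|^\beta\le t/8$. Hence (C1) gives

$$y\in B(x,r),\quad\nu'(y-x)>-7t/8\quad\Longrightarrow\quad y\in G_s .\tag{6}$$

Take any window with $\rho(H)<r$. Its half in direction $\nu$ lies in $G_s$ by (6). This half has half of the volume, so by (C3) its relative measure is at least $4\varepsilon$. This is condition 2.

For condition 1, let $E$ have semiaxis $t/4$ in direction $\nu$ and $r/2$ in all orthogonal directions. If $y\in E$, then $B(y,t/4)\subset G_s$ by (6). So $sg\ge\theta:=c_0(t/4)^\gamma$ on $E$. Also $\mu(E)\ge c\,t\,r^{d-1}$, which gives $\theta^2\mu(E)\ge ct^\xi$. Condition 1 therefore holds once $t\ge C(\log n/n)^{1/\xi}$.

This proves the bound on $W$. The bound on $\mathcal E$ follows from the second part of (C2). The complement of $\Omega_n$ adds at most $n^{-2}$ to the expectation, which is negligible because $(1+\gamma)/\xi<1$. ∎

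### D. Proof of Theorem 4

Throughout, $\mu$ is uniform on $B(0,5)$. Let $F_0(y)=\|y\|^2-1$, $\phi(v)=\operatorname{sgn}(v)|v|^\gamma$ and $c_*=50^{-\gamma}/4$. The KL divergence between two $\pm1$ variables with means $a,a'\in[-\frac12,\frac12]$ is at most $2(a-a')^2$.

*Lemma 4:* Let $F=F_0-\chi$, where $|\chi|\le1/10$, $\|\nabla\chi\|\le1/10$ and $\|\nabla\chi(y)-\nabla\chi(y')\|\le\|y-y'\|^{\beta-1}$. Suppose that $g=c_*\varrho\,\phi(F)$ for a measurable function $\varrho$ with values in $[2^{-\gamma-1},2^{\gamma+1}]$. Then, on $B(0,5)$, we have $|g|\le1/2$ and $|F|/11\le t\le4|F|$, where $\Gamma=\{F=0\}$. With $G_s=\{sF>0\}$, the distribution belongs to $\mathcal P(\beta,\gamma)$.

*Proof:* On $B(0,5)$, we have $|F|\le25$ and $\|\nabla F\|\le11$. The radial derivative of $F$ is at least 1 where $\|y\|\ge3/4$, and $F\le-1/3$ elsewhere. These facts give the stated bounds and $\mu\{|F|\le\tau\}\le C\tau$, and hence (C2).

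At $b\in\Gamma$, we have $\|\nabla F(b)\|\ge1$. The first-order Taylor remainder of $F$ is at most $2\|y-b\|^\beta$ on $B(b,1)$. This gives (C1) with $u=\nabla F(b)/\|\nabla F(b)\|$. Condition (C3) holds because $B(b,1)\subset B(0,5)$. ∎

*Part (a).* We use the usual construction with independent bumps (see [20]). Let $\zeta$ be a smooth function with values in $[0,1]$, equal to 1 on $B(0,1/2)$ and to 0 outside $B(0,1)$. For small $\ell$, choose $M\ge c\ell^{1-d}$ points $z_j$ on the unit sphere, at mutual distances of at least $3\ell$. Let $\tau=c'\ell^\beta$. For $\omega\in\{0,1\}^M$, put

$$\chi_\omega(y)=\tau\sum_j\omega_j\zeta\{(y-z_j)/\ell\}.$$

Let $g_\omega=c_*\phi(F_0-\chi_\omega)$ where $|F_0|\le2\tau$, and $g_\omega=c_*\phi(F_0)$ elsewhere. The first and second derivatives of $\chi_\omega$ are $O(\tau/\ell)$ and $O(\tau/\ell^2)$. So Lemma 4 applies if the constant $c'$ is small.

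The bit $\omega_j$ affects $g_\omega$ only on the set $A_j=B(z_j,\ell)\cap\{|F_0|\le2\tau\}$. These sets are disjoint, $\mu(A_j)\le C\tau\ell^{d-1}$, and $|g_\omega|\le C\tau^\gamma$ on them. The smaller set

$$R_j=B(z_j,\ell/2)\cap\{\tau/3\le F_0\le2\tau/3\}$$

has measure at least $c\tau\ell^{d-1}$. On $R_j$, the Bayes label is $1-2\omega_j$, and we have $t\ge\tau/33$ and $|g_\omega|\ge c\tau^\gamma$.

Draw $\omega$ uniformly at random. Given $X_1,\dots,X_n$, the blocks formed by $\omega_j$ and the labels in $A_j$ are independent, and the other labels carry no information about $\omega$. The KL divergence $K_j$ between the two label distributions in $A_j$ is at most $CN(A_j)\tau^{2\gamma}$. Hence $\mathbb EK_j\le\bar K:=Cn\tau^\xi$.

By (F3) and Jensen's inequality, any classifier disagrees with the Bayes label at any given point of $R_j$ with probability at least $e^{-\bar K}/4$. Take $\tau=n^{-1/\xi}$ and integrate over the sets $R_j$. The average excess error is then at least $cM\tau^{1+\gamma}\ell^{d-1}\ge c\tau^{1+\gamma}$.

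For the width, fix one point in each $R_j$. Classifying all these points correctly amounts to guessing $\omega$. The posterior distribution of $\omega$ is a product, so by (F3) the probability of this, given the $X_i$, is at most

$$\prod_j(1-e^{-K_j}/4)\le\exp\Big(-\tfrac14\sum_je^{-K_j}\Big).$$

With probability at least $3/4$, we have $\sum_jK_j\le4M\bar K$. In that case, $\sum_je^{-K_j}\ge Me^{-4\bar K}$ by convexity. Take $\tau=c''(\log n/n)^{1/\xi}$. Since $M\ge c\tau^{-(d-1)/\beta}$, we have $Me^{-4\bar K}\to\infty$ if $c''$ is small. So $W(\delta)\ge\tau/33$ with average probability at least $3/4-o(1)$. This proves (a).

*Part (b).* We shift the boundary and then alter $g$ nearby, so that the shift is almost invisible in averages over spheres.

Let $\psi_0(v)=\{\phi(v-1)-\phi(v)\}\mathbf 1_{[-1,2]}(v)$. For $v_0\ge2$, let $\psi_1(v)=v_0^{-1}p(v/v_0)\mathbf 1_{(v_0,2v_0]}(v)$. Here $p$ is the polynomial of degree less than $d$ that satisfies

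$$\int_1^2p(w)w^j\,dw=-v_0^{-j}\int\psi_0(v)v^j\,dv,\qquad0\le j<d .$$

Its coefficients are bounded uniformly in $v_0$, so we can fix $v_0$ such that $|\psi_1|\le1/2$. The function $\psi=\psi_0+\psi_1$ is bounded, vanishes outside $[-1,2v_0]$, and has zero moments of orders $0,\dots,d-1$. Also, $(\phi+\psi)(v)$ equals $\phi(v-1)$ times a factor in $[2^{-\gamma-1},2^{\gamma+1}]$. For small $\tau$, Lemma 4 therefore applies to

$$g_0=c_*\phi(F_0),\qquad g_1=g_0+c_*\tau^\gamma\psi(F_0/\tau),$$

with $\chi=0$ and $\chi=\tau$, respectively. Both class boundaries are spheres. The shell $R=\{\tau/3\le F_0\le2\tau/3\}$ has measure at least $c\tau$. On it, the two Bayes labels are opposite, and under both distributions $t\ge\tau/33$ and $|g|\ge c\tau^\gamma$.

Fix $x\in R$, and let $a=\|x\|\in[1,1+\tau]$. The distance $\|X-x\|$ has the same law under both distributions, with density at most $Cr^{d-1}$. For $r>3$, the two conditional laws of $Y$ given $\|X-x\|=r$ agree.

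For $r\le3$, the sphere of radius $r$ about $x$ lies in $B(0,5)$. On this sphere, $F_0=a^2-1+r^2+2arw$, where $w$ is the cosine of the angle with $x$. This cosine has density $q(w)=c_d(1-w^2)^{(d-3)/2}$ on $(-1,1)$, and we set $q=0$ elsewhere. So the two conditional means of $Y$ differ by $c_*\tau^\gamma I(r)$, where

$$I(r)=\sigma\int\psi(v)\,q(w_0+\sigma v)\,dv,\qquad\sigma=\frac{\tau}{2ar},\qquad w_0=-\frac{a^2-1+r^2}{2ar}<0 .$$

Note that $1+w_0=(1+a-r)(r+1-a)/(2ar)$. We claim that

$$\int_0^3I(r)^2r^{d-1}\,dr\le C\tau^d.\tag{7}$$

Always $|I|\le\sup|\psi|$. If the interval $\{w_0+\sigma v:|v|\le2v_0\}$ lies in $(-1,1)$, then Taylor's formula and the vanishing moments give

$$|I(r)|\le C\sigma^{d+1}\sup|q^{(d)}|,\tag{8}$$

with the supremum taken over that interval. Put $A=10v_0$, and consider three ranges of $r$.

1. The range $r\le A\tau$ contributes $O(\tau^d)$ to (7).

2. For $A\tau<r\le1$, we have $1+w_0\ge1/5$ and $2v_0\sigma\le1/10$. The interval lies in $[-9/10,1/10]$, so (8) gives $|I|\le C(\tau/r)^{d+1}$. This range contributes $O(\tau^d)$.

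3. For $1<r\le3$, put $\eta=1+a-r$. Then $1+w_0$ equals $\eta$ times a factor in $[1/3,1/2]$, and $2v_0\sigma\le A\tau/10$.
   - If $\eta<-A\tau$, then $I=0$.
   - If $|\eta|\le A\tau$, then $|I|\le C\int_{-1}^{-1+A\tau}q\le C\tau^{(d-1)/2}$. These radii contribute $O(\tau^d)$.
   - If $\eta>A\tau$, the interval lies in $[-1+\eta/5,1/10]$, where $|q^{(d)}|\le C\eta^{-(d+3)/2}$. By (8), these radii contribute at most $C\tau^{2d+2}\int_{A\tau}^\infty\eta^{-d-3}\,d\eta=O(\tau^d)$.

This proves (7), uniformly in $x\in R$.

It follows that the KL divergence between the two laws of $(\|X_i-x\|,Y_i)_{i\le n}$ is at most $Cn\tau^{2\gamma+d}$. Take $\tau=n^{-1/(2\gamma+d)}$. By (F3), at each $x\in R$, the two probabilities that a radial classifier misses the Bayes label add up to at least a positive constant. Using one point of $R$ gives the bound on $W$. Integrating over $R$ gives an expected excess error of at least $c\tau^{1+\gamma}$ under one of the two distributions. ∎

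## References

[1] A. Balsubramani, S. Dasgupta, Y. Freund, and S. Moran, "An adaptive nearest neighbor rule for classification," in *Adv. Neural Inf. Process. Syst.*, vol. 32, 2019.

[2] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, pp. 323–375, 2005.

[3] T. T. Cai and H. Wei, "Transfer learning for nonparametric classification: Minimax rate and adaptive classifier," *Ann. Stat.*, vol. 49, no. 1, pp. 100–128, 2021.

[4] M. D. Cattaneo, R. Titiunik, and R. R. Yu, "Estimation and inference in boundary discontinuity designs: Distance-based methods," arXiv:2510.26051, 2025.

[5] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

[6] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. Boca Raton, FL: CRC Press, 1992.

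[7] A. K. Ghosh, "Kernel discriminant analysis using case-specific smoothing parameters," *IEEE Trans. Syst., Man, Cybern. B*, vol. 38, no. 5, pp. 1413–1418, 2008.

[8] A. K. Ghosh and P. Chaudhuri, "Optimal smoothing in kernel discriminant analysis," *Stat. Sin.*, vol. 14, no. 2, pp. 457–483, 2004.

[9] P. Hall and K.-H. Kang, "Bandwidth choice for nonparametric classification," *Ann. Stat.*, vol. 33, no. 1, pp. 284–306, 2005.

[10] D. J. Hand, *Kernel Discriminant Analysis*. Chichester, U.K.: Wiley, 1982.

[11] T. Hastie and R. Tibshirani, "Discriminant adaptive nearest neighbor classification," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 18, no. 6, pp. 607–616, 1996.

[12] A. Locatelli, A. Carpentier, and S. Kpotufe, "An adaptive strategy for active learning with smooth decision boundary," in *Proc. Algorithmic Learning Theory*, 2018.

[13] A. Maleki, M. Narayan, and R. G. Baraniuk, "Anisotropic nonlocal means denoising," *Appl. Comput. Harmon. Anal.*, vol. 35, no. 3, pp. 452–482, 2013.

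[14] E. Mammen and A. B. Tsybakov, "Smooth discrimination analysis," *Ann. Stat.*, vol. 27, no. 6, pp. 1808–1829, 1999.

[15] J. Polzehl and V. Spokoiny, "Image denoising: Pointwise adaptive approach," *Ann. Stat.*, vol. 31, no. 1, pp. 30–57, 2003.

[16] H. W. J. Reeve, T. I. Cannings, and R. J. Samworth, "Adaptive transfer learning," *Ann. Stat.*, vol. 49, no. 6, pp. 3618–3649, 2021.

[17] R. J. Samworth, "Optimal weighted nearest neighbour classifiers," *Ann. Stat.*, vol. 40, no. 5, pp. 2733–2763, 2012.

[18] A. Singh, C. Scott, and R. Nowak, "Adaptive Hausdorff estimation of density level sets," *Ann. Stat.*, vol. 37, no. 5B, pp. 2760–2782, 2009.

[19] A. B. Tsybakov, "On nonparametric estimation of density level sets," *Ann. Stat.*, vol. 25, no. 3, pp. 948–969, 1997.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[21] A. B. Tsybakov and S. A. van de Geer, "Square root penalty: Adaptation to the margin in classification and in edge estimation," *Ann. Stat.*, vol. 33, no. 3, pp. 1203–1224, 2005.

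[22] J. W. Tukey, "Mathematics and the picturing of data," in *Proc. Int. Congr. Math.*, vol. 2, 1975, pp. 523–531.

[23] P. Zhao and L. Lai, "Minimax rate optimal adaptive nearest neighbor classification and regression," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, pp. 3155–3182, 2021.
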